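\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand\RR{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\EE{\mathbb{E}}
\newcommand\HH{\mathcal{H}}
\newcommand\dd{\,\mathrm{d}}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{On the Limits of Predicting with the Least Smooth Component\\ of a Gaussian Process Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Mu, Li and Li showed that the least smooth component of a mixture of Mat\'ern kernels predicts asymptotically as well as the whole mixture. We determine how far this statement extends. It holds for all space-filling designs when the spectral density of that component decays regularly and at most exponentially. This includes analytic kernels such as the rational quadratic. For isotropic decreasing densities with faster than exponential decay, it fails in every dimension $p\ge2$, and by the largest possible factor. Along a generic sequence of sites, in the sense of Baire, the ratio of mean squared errors approaches every value between one and the Kantorovich bound, with or without a nugget. Consequently, Stein's theorem on spectral densities with asymptotically constant ratio is false without a tail condition, even for point observations and a single target. For noise-free mixtures of RBF kernels the statement holds on the line and on product grids, but fails on exponentially small perturbations of rectangular grids.
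\end{abstract}

\section{Introduction}

Gaussian process (GP) regression is often carried out with a kernel that is a sum of simpler kernels. Common summands are the Mat\'ern, rational quadratic (RQ) and radial basis function (RBF) kernels, combined either by hand \cite{RW} or by automatic search \cite{Duv}.

Chen, Mu, Li and Li \cite{Chen} asked what the additional summands achieve. For Mat\'ern mixtures they studied which parameters are identifiable, and showed in their Corollary~1 that the least smooth component has asymptotically the same mean squared error (MSE) as the mixture. They suggested that their conclusions apply more widely and left other kernel families for future work. Identifiability has since been settled for power-law spectra in all dimensions \cite{Pil,Cas} and studied for holomorphic kernels \cite{QL}. Our subject is the statement about prediction.

That statement rests on a theorem of Stein \cite{S93}, which goes beyond his earlier result for equivalent measures \cite{S88}. If two spectral densities have an asymptotically constant ratio, and one of them is comparable to a power of $\|\omega\|$ at infinity, then their predictors are asymptotically equally good. The role of the tail condition is discussed in \cite[Section 4.3]{S99}, and such a condition is still assumed in recent work \cite{BA}. It excludes analytic kernels, which are known to behave unusually in other respects \cite{VB,KO}.

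Kirchner and Bolin \cite{KB} found a necessary and sufficient compactness condition for a stronger form of optimality, in which observations and predictands range over all linear functionals. For an analytic kernel, the operator in their condition is unitarily equivalent to multiplication by the spectral ratio minus a constant, which is compact only if it is zero. Their condition therefore fails for RQ and RBF mixtures alike, and it does not decide what happens when a point value is predicted from point values. We show that these two families behave in opposite ways:

\begin{itemize}
\item The least smooth component is asymptotically optimal for regular spectral tails up to and including exponential ones, in every dimension (Theorem~\ref{thm:pos}).
\item For faster isotropic tails and $p\ge2$, there are dense sequences of sites along which its loss approaches the worst value allowed by Hilbert space geometry (Theorem~\ref{thm:neg}). This is our main result.
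\item For noise-free RBF mixtures, it is asymptotically optimal on the line and on product grids (Theorem~\ref{thm:grid}).
\item The worst loss returns, at nearly all targets at once, after an exponentially small perturbation of a rectangular grid (Theorem~\ref{thm:jitter}).
\end{itemize}

Two familiar ideas enter the proofs. Varying an extremal function by a multiplier is standard in the theory of Bergman spaces \cite{Hed}. The sensitivity of Gaussian interpolation to sites on algebraic hypersurfaces is known from its flat limit \cite{Sch}. The new step is to place the sites on the zero set of a prescribed function plus a small, rapidly oscillating term. This term forces the prediction error to have the spectrum of the prescribed function. All proofs are in the Appendix.

\section{Gaussian process, mixture kernels and prediction}

Let $f$ be a centered stationary GP on $\RR^p$, observed in $\Omega=[-a,a]^p$. We absorb the mixing weights into the components and write $K=\sum_{l=1}^LK_l$, where
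$$K_l(x,x')=\int e^{i\omega\cdot(x-x')}\rho_l(\omega)\dd\omega,\qquad \rho=\sum_{l=1}^L\rho_l .$$

\begin{definition}
$K_1$ is the least smooth component of $K$ if $\rho_1>0$ and the ratio $q=\rho/\rho_1$ is bounded and tends to $1$ as $\|\omega\|\to\infty$. We then set
$$\kappa=\operatorname{ess\,sup}q,\qquad \kappa^*=\frac{(1+\kappa)^2}{4\kappa}.$$
\end{definition}

We assume this throughout. A design is a finite set $X=\{x_1,\dots,x_n\}\subset\Omega$. The data are $f(x_i)+\varepsilon_i$, where the $\varepsilon_i$ are independent Gaussian errors whose known variance $\tau^2\ge0$ is the nugget.

\begin{definition}
For a target $t\in\Omega\setminus X$, let $e_\rho$ and $e_{\rho_1}$ be the errors of the best linear predictors of $f(t)$ computed under $\rho$ and under $\rho_1$. The MSE ratios are
$$R(X,t)=\frac{\EE_\rho\, e_{\rho_1}^2}{\EE_\rho\, e_\rho^2},\qquad R'(X,t)=\frac{\EE_{\rho_1}e_{\rho}^2}{\EE_{\rho_1}e_{\rho_1}^2}.$$
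\end{definition}

Thus $R$ is the cost of dropping smoother components that are present. The ratio $R'$, used in \cite{Chen}, is the cost of including ones that are absent. We state the theorems for $R$. Each also holds for $R'$, with possibly different designs in the constructions.

The two second-moment forms have ratio between $1$ and $\kappa$. Cleveland's version of the Kantorovich inequality \cite{Cle} therefore gives, for every design and target,
\begin{equation}\label{eq:kant}
1\le R,\,R'\le\kappa^* .
\end{equation}

\section{General mixtures: the exponential threshold}

Designs $X_n$ are called space-filling if $\sup_{x\in\Omega}\operatorname{dist}(x,X_n)\to0$. They need not be nested.

\begin{theorem}\label{thm:pos}
Suppose that $1/\rho_1$ is locally integrable and that $\log\rho_1$ is uniformly continuous outside some ball. Then, for all $p\ge1$, all $\tau\ge0$ and all space-filling designs,
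$$\sup_{t\in\Omega\setminus X_n}R(X_n,t)\longrightarrow1 .$$
\end{theorem}

Compared with \cite{S93}, this asks for some continuity of $\rho_1$ and in return allows exponential decay. The next theorem shows that no faster decay can be allowed. We give $\Omega^{\mathbb N}$ the product topology. A subset is residual if it contains a countable intersection of dense open sets, and such a subset is dense by Baire's theorem.

\begin{theorem}\label{thm:neg}
Let $p\ge2$ and $\rho_1(\omega)=g(\|\omega\|)$, where $g$ is positive, continuous and nonincreasing, and $e^{cr}g(r)\to0$ as $r\to\infty$ for every $c$. Fix $\tau\ge0$ and $t\in\Omega$. Then a residual set of sequences $(x_i)\in\Omega^{\mathbb N}$ has the following properties.
\begin{enumerate}[(i)]
\item The $x_i$ are distinct, different from $t$, and dense in $\Omega$.
\item The set of limit points of $R(\{x_1,\dots,x_n\},t)$ as $n\to\infty$ is the whole interval $[1,\kappa^*]$.
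\end{enumerate}
\end{theorem}

The theorem applies to every choice of the smoother components, and by \eqref{eq:kant} the interval cannot be larger. Together the two theorems give an exact criterion.

\begin{corollary}\label{cor}
Let $p\ge2$, $\kappa>1$ and $\rho_1(\omega)=e^{-V(\|\omega\|)}$, where $V$ is nondecreasing and continuously differentiable on $[0,\infty)$, and $V'(r)\to\ell\in[0,\infty]$. Then $R\to1$ along every dense sequence of distinct sites avoiding $t$ if and only if $\ell<\infty$.
\end{corollary}

Indeed, $V$ is Lipschitz if $\ell<\infty$, while $V(r)/r\to\infty$ if $\ell=\infty$. The second case is the one in which $K_1$ extends to an entire function. Within this class, the least smooth component therefore suffices for all dense designs exactly when it is not entire.

\section{RBF mixtures: grids and perturbed grids}

The sites constructed for Theorem~\ref{thm:neg} may be spaced very unevenly. We now consider regular designs for the RBF mixture
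\begin{equation}\label{eq:rbf}
K(x,x')=\sum_{l=1}^Lw_l\sigma_l^2\exp(-\alpha_l\|x-x'\|^2),\qquad \alpha_1>\alpha_2>\dots>\alpha_L>0,
\end{equation}
with positive coefficients.

\begin{theorem}\label{thm:grid}
Let $K$ be given by \eqref{eq:rbf}, with $p\ge1$ and $\tau=0$. There is a constant $C=C(K,a,p)$ such that
$$R(X,t)\le1+Cn^{-1/2}$$
for every product design $X=X^1\times\dots\times X^p$ with at least $n$ points in each factor, and every $t\in\Omega\setminus X$.
\end{theorem}

Every design on the line is a product design, so the assumption $p\ge2$ cannot be removed from Theorem~\ref{thm:neg}. In higher dimensions the conclusion depends on the product structure being exact.

\begin{theorem}\label{thm:jitter}
Let $K$ be given by \eqref{eq:rbf}, with $p\ge2$ and $\tau=0$. For every $\epsilon>0$ there are integers $A$ and $d_0$ with the following property. Let $d\ge d_0$ and $m\ge Ad$. Take the equispaced, cell-centered grid in $\Omega$ with $m$ points on each of the first $p-1$ axes and $d$ points $\xi_1,\dots,\xi_d$ on the last. Then its sites can be moved along the last axis, each by less than $e^{-d}$, so that the new design $\widetilde X$ satisfies
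$$R(\widetilde X,t)\ge\kappa^*-\epsilon\qquad\text{for all }t\in\Omega\text{ with }\min_i|t_p-\xi_i|\ge e^{-d}.$$
\end{theorem}

With $m=Ad$ and $d\to\infty$, these designs are quasi-uniform: their fill distance and separation distance have a bounded ratio. The excluded targets occupy an exponentially small volume.

\section{Application}

\subsection{Application 1: RQ plus RBF}
The RQ kernel $\sigma^2(1+\alpha\|x-x'\|^2)^{-\beta}$, $\beta>0$, has spectral density proportional to $s^{\beta-p/2}\mathcal K_{\beta-p/2}(s)$. Here $s=\|\omega\|/\sqrt\alpha$ and $\mathcal K$ is the modified Bessel function. This density is positive, decreasing and asymptotic to a multiple of $s^{\beta-(p+1)/2}e^{-s}$. By Theorem~\ref{thm:pos}, RBF components added to an RQ kernel can be dropped at no asymptotic cost, although the condition of \cite{KB} fails.

\subsection{Application 2: RBF plus RBF}
For \eqref{eq:rbf} the ratio $q$ is largest at the origin, so
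$$\kappa=\sum_{l=1}^L\frac{w_l\sigma_l^2}{w_1\sigma_1^2}\Big(\frac{\alpha_1}{\alpha_l}\Big)^{p/2}.$$
Take two components of equal variance in the plane, with length scales in the ratio $1:10$. Then $\kappa=101$ and $\kappa^*>25$. By Theorem~\ref{thm:jitter}, dropping the smoother component multiplies the MSE by more than $25$ on arbitrarily fine quasi-uniform designs.

\section{Discussion and future work}

The prediction result of \cite{Chen} extends from Mat\'ern kernels to exponential spectral tails. In dimension two or more it extends no further, unless the designs are restricted. For RBF mixtures even quasi-uniformity is not a sufficient restriction. These statements concern relative errors, since both predictors are consistent.

Several questions remain open. A residual set can have probability zero, so Theorem~\ref{thm:neg} does not decide the case of independent random sites. Our aspect ratio $A$ is large, and we do not know whether a comparably small perturbation of a square grid can cause a loss. On the line, we have treated RBF mixtures but not general entire kernels. Periodic components, which have no spectral density, also lie outside our setting.

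\begin{thebibliography}{99}
\bibitem{Bar} V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform, Part I. \emph{Comm. Pure Appl. Math.} 14, 1961.
\bibitem{BA} M. Bevilacqua and H. Araya. Kriging beyond Gaussianity: fixed-domain asymptotic optimality. arXiv:2610.24115, 2026.
\bibitem{Cas} S. Castruccio. A general framework for identifiability and estimation of microergodic parameters: the Mat\'ern model and beyond. arXiv:2612.10006, 2026.
\bibitem{Chen} J. Chen, W. Mu, Y. Li and D. Li. On the identifiability and interpretability of Gaussian process models. \emph{NeurIPS}, 2023. arXiv:2310.17023.
\bibitem{Cle} W. S. Cleveland. Projection with the wrong inner product and its application to regression with correlated errors and linear filtering of time series. \emph{Ann. Math. Statist.} 42, 1971.
\bibitem{Duv} D. Duvenaud, J. Lloyd, R. Grosse, J. Tenenbaum and Z. Ghahramani. Structure discovery in nonparametric regression through compositional kernel search. \emph{ICML}, 2013.
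\bibitem{Hed} H. Hedenmalm. A factorization theorem for square area-integrable analytic functions. \emph{J. Reine Angew. Math.} 422, 1991.
\bibitem{Jou} J.-P. Jouanolou. \emph{Th\'eor\`emes de Bertini et applications}. Birkh\"auser, 1983.
\bibitem{KO} T. Karvonen and C. J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.
\bibitem{KB} K. Kirchner and D. Bolin. Necessary and sufficient conditions for asymptotically optimal linear prediction of random fields on compact metric spaces. \emph{Ann. Statist.} 50, 2022.
\bibitem{Pil} N. S. Pillai. Microergodicity implies orthogonality of Mat\'ern fields on bounded domains in $\RR^4$. arXiv:2603.23959, 2026.
\bibitem{QL} A. Qaqish and D. Li. Identifiability for Gaussian processes with holomorphic kernels. \emph{ICLR}, 2025.
\bibitem{RW} C. E. Rasmussen and C. K. I. Williams. \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.
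\bibitem{Sch} R. Schaback. Multivariate interpolation by polynomials and radial basis functions. \emph{Constr. Approx.} 21, 2005.
\bibitem{S88} M. L. Stein. Asymptotically efficient prediction of a random field with a misspecified covariance function. \emph{Ann. Statist.} 16, 1988.
\bibitem{S93} M. L. Stein. A simple condition for asymptotic optimality of linear predictions of random fields. \emph{Statist. Probab. Lett.} 17, 1993.
\bibitem{S99} M. L. Stein. \emph{Interpolation of Spatial Data: Some Theory for Kriging}. Springer, 1999.
\bibitem{VB} E. Vazquez and J. Bect. Pointwise consistency of the kriging predictor with known mean and covariance functions. arXiv:0912.1479, 2009.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:pos}}

Let $\HH$ be the reproducing kernel Hilbert space of $K_1$ on $\RR^p$. It consists of the real functions
$$H(x)=\int\widehat H(\omega)e^{i\omega\cdot x}\dd\omega\qquad\text{with}\qquad\|H\|^2=\int|\widehat H|^2/\rho_1<\infty .$$
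For $H\ne0$, let $\mu_H$ be the probability measure with density $|\widehat H|^2/(\rho_1\|H\|^2)$. The kernel $K$ has the same space, with the equivalent norm $\|H\|_\rho^2=\|H\|^2\int q^{-1}\dd\mu_H$.

If $\tau>0$, put $N(H)=\tau^{-2}\sum_iH(x_i)^2$. If $\tau=0$, put $N(H)=0$ when $H$ vanishes on $X$, and $N(H)=\infty$ otherwise. The following lemma collects standard projection identities.

\begin{lemma}\label{lem:basic}
Define the error function $u(x)=\EE_{\rho_1}[f(x)e_{\rho_1}]/(\EE_{\rho_1}e_{\rho_1}^2)^{1/2}$.
\begin{enumerate}[(i)]
\item We have $\|u\|^2+N(u)=1$ and $u(t)^2=\EE_{\rho_1}e_{\rho_1}^2$. The function $u$ minimizes $\|H\|^2+N(H)$ subject to $H(t)=u(t)$.
\item If $\tau=0$, then $H(t)=u(t)\langle H,u\rangle$ for all $H$ vanishing on $X$, and $\EE_\rho e_{\rho_1}^2=u(t)^2\int q\dd\mu_u$.
\item Both $R-1$ and $R'-1$ are at most $\int(q-1)^2|\widehat u|^2/\rho_1$.
\end{enumerate}
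\end{lemma}

\begin{proof}
Let $\lambda_i$ be the weights of the predictor under $\rho_1$, and put
$$k(x)=\EE_{\rho_1}[f(x)e_{\rho_1}]=K_1(x,t)-\sum_i\lambda_iK_1(x,x_i).$$
The normal equations give $k(x_i)=\tau^2\lambda_i$ and $k(t)=\EE_{\rho_1}e_{\rho_1}^2$. Also $H(t)=\langle H,k\rangle+\sum_i\lambda_iH(x_i)$. So $k$ represents evaluation at $t$ for the quadratic form $\|H\|^2+N(H)$. Together with $\widehat k=\rho_1\,(e^{-i\omega\cdot t}-\sum_i\lambda_ie^{-i\omega\cdot x_i})$, this proves (i) and (ii).

The difference $v=e_{\rho_1}-e_\rho$ is a linear combination of the data. It is orthogonal to $e_\rho$ under $\rho$ and to $e_{\rho_1}$ under $\rho_1$. The noise terms cancel in the difference below, so Cauchy--Schwarz gives
$$\EE_\rho v^2=\EE_\rho[e_{\rho_1}v]-\EE_{\rho_1}[e_{\rho_1}v]\le\Big(\int(q-1)^2|\widehat k|^2/\rho_1\Big)^{1/2}(\EE_{\rho_1}v^2)^{1/2}.$$
Hence $\EE_{\rho_1}v^2\le\EE_\rho v^2\le\int(q-1)^2|\widehat k|^2/\rho_1$. Now (iii) follows from $R-1=\EE_\rho v^2/\EE_\rho e_\rho^2$, $R'-1=\EE_{\rho_1}v^2/k(t)$ and $\EE_\rho e_\rho^2\ge k(t)$.
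\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
Take targets $t_n\in\Omega\setminus X_n$, which we may assume converge by passing to subsequences. Let $u_n$ be the error functions.

First, $u_n\to0$ weakly. The $u_n$ lie in the unit ball of $\HH$, so they are equicontinuous, and $\sum_{x\in X_n}u_n(x)^2\le\tau^2$. The number of sites in any nonempty open subset of $\Omega$ tends to infinity. Hence every weak limit point vanishes on $\Omega$. It also lies in the closed span of $\{K_1(\cdot,x):x\in\Omega\}$, so it is zero.

Fix $r$ so large that $\log\rho_1$ is uniformly continuous on $\{\|\omega\|\ge r-1\}$. Split $u_n=u_n^{\rm lo}+u_n^{\rm hi}$ according to whether $\|\omega\|\le r$ or $\|\omega\|>r$. Given $\delta\in(0,1)$, choose $\epsilon\in(0,1)$ such that
$$\rho_1(\omega)\le(1+\delta)^2\rho_1(\omega+\xi)\qquad\text{for }\|\omega\|>r,\ \|\xi\|\le\epsilon .$$
Let $\varphi$ be the uniform probability density on $\{\|\xi\|\le\epsilon\}$, and put $m_n(x)=\int\varphi(\xi)e^{i\xi\cdot(x-t_n)}\dd\xi$. This function is real, $|m_n|\le1$ and $m_n(t_n)=1$.

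Minkowski's inequality gives $\|m_nu_n^{\rm hi}\|\le(1+\delta)\|u_n^{\rm hi}\|$. The transform of $m_nu_n^{\rm lo}$ at $\omega$ is
$$\int_{\|\omega'\|\le r}\widehat u_n(\omega')\varphi(\omega-\omega')e^{-i(\omega-\omega')\cdot t_n}\dd\omega' .$$
It is uniformly bounded and vanishes for $\|\omega\|>r+1$. It tends to zero pointwise, because $u_n\to0$ weakly and $t_n$ converges. Since $1/\rho_1$ is locally integrable, $\|m_nu_n^{\rm lo}\|\to0$.

As $N(m_nu_n)\le N(u_n)$, Lemma~\ref{lem:basic}(i) yields
$$\|u_n\|\le\|m_nu_n\|\le(1+\delta)\|u_n^{\rm hi}\|+o(1).$$
Thus $\|u_n^{\rm lo}\|^2=\|u_n\|^2-\|u_n^{\rm hi}\|^2\le3\delta+o(1)$, and so $\|u_n^{\rm lo}\|\to0$. By Lemma~\ref{lem:basic}(iii), $\limsup_n(R-1)\le\sup_{\|\omega\|>r}(q-1)^2$. Let $r\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:neg}}

For $\psi\in\HH\setminus\{0\}$ define
$$\Phi(\psi)=\int q\dd\mu_\psi\int q^{-1}\dd\mu_\psi .$$
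This function is continuous and translation invariant. It is close to $1$ if $\mu_\psi$ is carried by high frequencies. It is close to $\kappa^*$ if half of $\mu_\psi$ lies there and half lies where $q$ is close to $\kappa$. By connectedness, its values are dense in $[1,\kappa^*]$.

Our first lemma gives a way to make $R$ converge to $\Phi(\psi)$. When $\tau=0$ we allow infinite sets $X$, with predictors defined by projection onto the closed span of the data. Parts (i) and (ii) of Lemma~\ref{lem:basic} extend to this case by passing to the limit, provided the MSE is positive.

\begin{lemma}\label{lem:rank}
Let $\tau=0$, $X_n\subset\RR^p$ and $t_n\in\RR^p$. Suppose that $F_n\in\HH$ vanishes on $X_n$, that $F_n(t_n)\ne0$, and that $F_n\to\psi\ne0$ in $\HH$. Suppose also that every bounded sequence $H_n\in\HH$ with $H_n|_{X_n}=0$ satisfies
\begin{equation}\label{eq:rank}
H_n-\frac{H_n(t_n)}{F_n(t_n)}F_n\longrightarrow0\quad\text{pointwise on }\RR^p .
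\end{equation}
Then $R(X_n,t_n)\to\Phi(\psi)$.
\end{lemma}

\begin{proof}
The MSEs are positive because $F_n(t_n)\neq0$. Let $u_n$ be the error functions and $\gamma_n=u_n(t_n)/F_n(t_n)$. Lemma~\ref{lem:basic}(ii) gives $|\gamma_n|\ge1/\|F_n\|$. Applying \eqref{eq:rank} to $u_n$ at a point where $\psi\ne0$ shows that $\gamma_n$ is bounded.

If $\gamma_n\to\gamma$ along a subsequence, then $u_n\to\gamma\psi$ pointwise, hence weakly. Since $\|u_n\|=1\le\|\gamma\psi\|$, the convergence is strong and $|\gamma|=1/\|\psi\|$. Therefore
$$\frac{\EE_\rho e_{\rho_1}^2}{F_n(t_n)^2}=\gamma_n^2\int q\dd\mu_{u_n}\longrightarrow\frac{\int q\dd\mu_\psi}{\|\psi\|^2}.$$
The hypotheses are unchanged if the norm is replaced by $\|\cdot\|_\rho$. The same argument for $K$ thus gives $\EE_\rho e_\rho^2/F_n(t_n)^2\to\|\psi\|_\rho^{-2}$. The quotient of the two limits is $\Phi(\psi)$.
\end{proof}

Exchanging the two kernels shows that $R'$ converges to the same expression, with $\mu_\psi$ proportional to $|\widehat\psi|^2/\rho$. That expression has all the properties of $\Phi$ listed above, so our constructions apply to $R'$ too.

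The next lemma ensures that real zeros in $\Omega$ determine the whole complex zero set. It is the step that fails on the line.

\begin{lemma}\label{lem:bertini}
Let $p\ge2$, $J\ge1$ and $Y>0$. Almost every real trigonometric polynomial $P(z)=\sum_{k\in\ZZ^p,\|k\|_\infty\le J}c_ke^{ik\cdot z/Y}$ has a connected zero set in $\CC^p$, on which $\nabla P\ne0$.
\end{lemma}

\begin{proof}
We use Bertini's theorem in the following form \cite[Theorem 6.3]{Jou}. Suppose that a morphism from a smooth irreducible complex variety to projective space has image of dimension at least two. Then the preimage of every hyperplane outside a proper algebraic set of hyperplanes is irreducible, and smooth as a scheme.

Let $\mathcal L(w)=\sum_kc_kw^k$ on $(\CC^*)^p$. Apply the theorem to $w\mapsto[w^{mk}]_k$ for each $m\ge1$. The conditions $c_{-k}=\overline{c_k}$ define a real form of the coefficient space, which meets each proper algebraic subset in a null set. So, for almost every real $P$, the set $Z=\{\mathcal L=0\}$ is a connected manifold on which $\nabla\mathcal L\ne0$, and its preimage under $w\mapsto(w_1^m,\dots,w_p^m)$ is connected for every $m$.

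Let $\Gamma$ be the image of $\pi_1(Z)$ in $\pi_1((\CC^*)^p)=\ZZ^p$. The components of the $m$th preimage correspond to $\ZZ^p/(\Gamma+m\ZZ^p)$. Hence $\ZZ^p/\Gamma$ is divisible and finitely generated, so it is trivial. The preimage of $Z$ under the universal covering $z\mapsto(e^{iz_j/Y})_j$ is therefore connected.
\end{proof}

\begin{lemma}\label{lem:main}
Let $p$ and $\rho_1$ be as in Theorem~\ref{thm:neg}, with $\tau=0$ and $t\in\Omega$. Let $\psi\in\HH$ have $\widehat\psi\in C_c^\infty$ and take both signs in the interior $\Omega^\circ$. For all large $Y$ there is a real trigonometric polynomial $P_Y$ with $P_Y(t)\ne0$ whose zero set $Z_Y$ in $\Omega^\circ$ is a smooth hypersurface. Moreover, as $Y\to\infty$, $P_Y\to\psi$ locally uniformly and $R(Z_Y,t)\to\Phi(\psi)$.
\end{lemma}

\begin{proof}
Constants $b,c,C>0$ do not depend on $Y$. Let $M=\max_{r\ge0}e^{Yr}g(r)^{1/2}$, attained at $r=\Lambda$. The maximum exists by the decay assumption. Since $g>0$, $M$ grows faster than every exponential in $Y$, and consequently $\Lambda\to\infty$. Every $H\in\HH$ extends to an entire function that is bounded on each tube $\{\|\im z\|\le r\}$. By Plancherel's theorem,
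\begin{equation}\label{eq:tube}
\|H(\cdot+iy)\|_{L^2(\RR^p)}\le(2\pi)^{p/2}M\|H\|\qquad\text{for }\|y\|\le Y .
\end{equation}

\emph{Step 1: construction.} Let $I=[-\frac1{2Y},\frac1{2Y}]^p$. Choose $\lambda\in Y^{-1}\ZZ$ with $\Lambda-(p+1)/Y\le\lambda\le\Lambda-p/Y$. Define
\begin{gather*}
E(x)=Y^p\int_Ie^{i\omega\cdot x}\dd\omega,\qquad P_0(x)=Y^{-p}\sum_{k\in\ZZ^p}\widehat\psi(k/Y)e^{ik\cdot x/Y},\\
W(x)=Y^{-(p+1)/2}g(\Lambda)^{1/2}\sum_{j=1}^p\cos(\lambda x_j).
\end{gather*}
Then $E\to1$ locally uniformly. The transform of $EP_0$ equals $\widehat\psi(k/Y)$ on $k/Y+I$, so $EP_0\to\psi$ in $\HH$. The transform of $EW$ is supported in $\{\|\omega\|\le\Lambda\}$, where $\rho_1\ge g(\Lambda)$. This gives $\|EW\|\le pY^{-1/2}$.

Let $\mathbf e_j$ be the coordinate vectors. On the $2p$ planes $\im z=\pm Y\mathbf e_j$ we have $|P_0|\le Ce^{bY}$, while
$$|W|\ge Y^{-(p+1)/2}g(\Lambda)^{1/2}(\sinh\lambda Y-p)\ge 3cY^{-(p+1)/2}M .$$
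So $W$ dominates $P_0$ there. Let $P=P_Y$ be a sufficiently small perturbation of $P_0+W$ that has the properties in Lemma~\ref{lem:bertini} and satisfies $P(t)\ne0$. Then $F=EP\to\psi$ in $\HH$, hence $P\to\psi$ locally uniformly, and
\begin{equation}\label{eq:fence}
|P(z)|\ge cY^{-(p+1)/2}M\qquad\text{when }\im z=\pm Y\mathbf e_j .
\end{equation}
For large $Y$, $P$ takes both signs in $\Omega^\circ$, so $Z_Y$ is a nonempty smooth hypersurface.

\emph{Step 2: division.} Let $H\in\HH$ vanish on $Z_Y$. Near a point of $Z_Y$, the complex zero set of $P$ is the graph of a holomorphic function of $p-1$ coordinates, and this function is real at real arguments. The restriction of $H$ to the graph vanishes at real arguments, hence identically. By connectedness, $H$ vanishes on the entire complex zero set. Since $\nabla P\ne0$ there, $G=H/P$ is entire.

The function $G$ is bounded on the tube $\{\|\im z\|\le Y\}$. Indeed, for each $z_0$ there is $v\in\CC^p$ with $\|v\|\le1$ such that $P$ has no zero on the circle $\{z_0+e^{i\theta}v\}$, and the same $v$ works near $z_0$. By periodicity and compactness, every point of the tube is the center of such a circle with a common positive lower bound for $|P|$. The maximum principle gives the claim, with a bound that may depend on $Y$.

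\emph{Step 3: the quotient is nearly constant.} For $\epsilon>0$ put $G_\epsilon(z)=G(z)\exp(-\epsilon\sum_jz_j^2)$. It decays rapidly in the tube, so a shift of contour shows that $G_\epsilon(\cdot+iy)$ has transform $e^{-y\cdot\omega}\widehat G_\epsilon$. Apply Plancherel's theorem on the $2p$ planes, and use \eqref{eq:tube} and \eqref{eq:fence}. The factor $M$ cancels, leaving
$$\int|\widehat G_\epsilon|^2e^{2Y\|\omega\|_\infty}\dd\omega\le Ce^{2\epsilon Y^2}Y^{p+1}\|H\|^2 .$$
We have $\|\nabla G_\epsilon(x)\|\le\int\|\omega\||\widehat G_\epsilon|\dd\omega$ and $\int\|\omega\|^2e^{-2Y\|\omega\|_\infty}\dd\omega=CY^{-p-2}$. Applying Cauchy--Schwarz and letting $\epsilon\to0$ gives
$$\sup_{x\in\RR^p}\|\nabla G(x)\|\le CY^{-1/2}\|H\| .$$

Now let $H=H_Y$ be bounded in $\HH$ as $Y\to\infty$. Then $G$ stays bounded at a point where $\psi\ne0$, and hence at $t$. For each fixed $x$,
$$H(x)-\frac{H(t)}{F(t)}F(x)=P(x)\Big(G(x)-G(t)\frac{E(x)}{E(t)}\Big)\longrightarrow0 .$$
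Lemma~\ref{lem:rank} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
Property (i) defines a residual set. For $c\in[1,\kappa^*]$, $\epsilon>0$ and $k\ge1$, let $U(c,\epsilon,k)$ be the set of sequences for which, for some $n\ge k$, the points $t,x_1,\dots,x_n$ are distinct and
$$|R(\{x_1,\dots,x_n\},t)-c|<\epsilon.$$
This set is open. It suffices to show that it is dense, since a countable intersection of these sets, together with \eqref{eq:kant}, gives (ii).

Every nonempty open subset of $\Omega^{\mathbb N}$ contains a set $B_1\times\dots\times B_{k'}\times\Omega\times\cdots$, where the $B_j\subset\Omega^\circ$ are disjoint open balls. Functions with transform in $C_c^\infty$ are dense in $\HH$. Among them choose $\psi_0$ with $|\Phi(\psi_0)-c|<\epsilon$, and $\chi$ taking both signs in every $B_j$. Put $\psi=\psi_0(\cdot-s)+\delta\chi$. For small $\delta>0$, continuity and translation invariance give $|\Phi(\psi)-c|<\epsilon$ for all $s\in\RR^p$. For large $\|s\|$, $\psi$ takes both signs in every $B_j$.

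By Lemma~\ref{lem:main}, we can fix $Y$ such that $Z_Y$ meets every $B_j$ and the noise-free ratio satisfies $|R(Z_Y,t)-c|<\epsilon$. Choose distinct points $x_i$, dense in $Z_Y$, with $x_j\in B_j$ for $j\le k'$.

The hypersurface $Z_Y$ has no isolated points. Averaging observations at sites that converge to $x\in Z_Y$ recovers $f(x)$ in mean square. The closed span of all the data is therefore the span of $\{f(x):x\in Z_Y\}$ and the $\varepsilon_i$, under either kernel. The $\varepsilon_i$ are independent of $f$, so both prediction errors converge to the noise-free errors for $Z_Y$. The two mean-square norms are equivalent and the limiting errors are nonzero. Hence $R(\{x_1,\dots,x_n\},t)\to R(Z_Y,t)$, and $(x_i)\in U(c,\epsilon,k)$.
\end{proof}

\section{Proof of Theorem \ref{thm:grid}}

After rescaling space and variance, we may assume that $K_1(x,x')=e^{-\|x-x'\|^2/2}$. The relation $H(x)=e^{-\|x\|^2/2}h(x)$ identifies $\HH$ isometrically with the real part of the Fock space \cite{Bar}. This is the space of entire functions $h=\sum_\beta h_\beta z^\beta$ with real coefficients and finite norm
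$$\|h\|^2=\sum_\beta\beta!\,|h_\beta|^2=\pi^{-p}\int_{\CC^p}|h|^2e^{-\|z\|^2}.$$
They satisfy $|h(z)|\le\|h\|e^{\|z\|^2/2}$. If $Q(z)=\prod_{i=1}^n(z-x_i)$ has real zeros with $|x_i|\le2a$ and $\sum_ix_i=0$, then expanding the logarithm gives, for large $n$ and $|z|\ge\sqrt n/2$,
\begin{equation}\label{eq:Q}
Q(z)=z^n\exp\Big(-\frac{\sum_ix_i^2}{2z^2}+O(n^{-1/2})\Big),\qquad c|z|^n\le|Q(z)|\le C|z|^n .
\end{equation}
The constants depend only on $a$. By the maximum principle, $|Q|^2\le C(n/4)^n\le Cn!$ on the remaining disc. Hence $\|Q\|\le C\sqrt{n!}$.

\begin{lemma}\label{lem:line}
Let $p=1$ and $\tau=0$. For every design of $n$ points, every target and every $T\ge1$, the error function satisfies $\mu_u([-T,T])\le CTn^{-1/2}$.
\end{lemma}

\begin{proof}
We may assume that $n$ is large and, after a translation, that $\sum_ix_i=0$ and that the sites and the target lie in $[-2a,2a]$. Put $s=\sum_ix_i^2\le4a^2n$ and $h_*(z)=Q(z)\exp(sz^2/(2n^2))$. We show that $h_*$ is nearly extremal and has little mass at low frequencies.

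For $r=|z|\ge\sqrt n/2$ we have $|\operatorname{Re}(z^2/n^2-z^{-2})|\le5|r^2-n|/n^2$. By \eqref{eq:Q},
$$|h_*(z)|^2\le r^{2n}\exp\big(C|r^2-n|/n+Cn^{-1/2}\big).$$
On the remaining disc, $|h_*|^2\le C(n/4)^n\le C(e/4)^nn!$. Under the density $r^{2n}e^{-r^2}/(\pi n!)$, the variable $r^2$ has the Gamma law with mean and variance $n+1$. Also, the strip $\{|\im z|\le T\}$ contains a fraction at most $CT/\sqrt n$ of each circle of radius $r\ge\sqrt n/2$. Integration gives
\begin{equation}\label{eq:star}
\|h_*\|^2\le n!\,(1+Cn^{-1/2}),\qquad\int_{|\im z|\le T}|h_*|^2e^{-|z|^2}\le Cn!\,Tn^{-1/2}.
\end{equation}

Any $h$ vanishing on the design is $QG$, with $G=\sum_kG_kz^k$ entire. By Jensen's formula and inequality, the mean of $|h|^2$ on $|z|=r$ is at least $r^{2n}|G(0)|^2$. Thus $n!\,|G(0)|^2\le\|h\|^2$, and in particular $\|h_*\|^2\ge n!$. The lower bound in \eqref{eq:Q} gives $\sum_k(n+k)!\,|G_k|^2\le C\|h\|^2$. By Cauchy--Schwarz, $|G(t)-G(0)|\le C\|h\|/\sqrt{n\cdot n!}$. Therefore
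$$\frac{|h(t)|}{\|h\|}\le\frac{|Q(t)|}{\sqrt{n!}}(1+Cn^{-1/2}),\qquad\frac{|h_*(t)|}{\|h_*\|}\ge\frac{|Q(t)|}{\sqrt{n!}}(1-Cn^{-1/2}).$$
Let $u_*\in\HH$ correspond to $\pm h_*/\|h_*\|$, with $u_*(t)>0$. By Lemma~\ref{lem:basic}(ii), $\langle u_*,u\rangle=u_*(t)/u(t)\ge1-Cn^{-1/2}$. Hence $\|u-u_*\|^2\le Cn^{-1/2}$.

Finally, Plancherel's theorem gives, for any $h\ne0$,
$$\frac1{\pi\|h\|^2}\int_\RR|h(x+iy)|^2e^{-x^2-y^2}\dd x=\sqrt{2/\pi}\int e^{-2(y+\omega/2)^2}\dd\mu_H(\omega).$$
When $|\omega|\le T$, the normal density in $y$ on the right gives mass more than $1/2$ to $[-T,T]$. So \eqref{eq:star} implies $\mu_{u_*}([-T,T])\le CTn^{-1/2}$. The bound on $\|u-u_*\|$ transfers this estimate to $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grid}]
The space $\HH$ is a tensor product of one-dimensional spaces. Let $k_j$ be the one-dimensional kernel centered at $t_j$, and let $\bar k_j$ be its projection onto the span of the kernels centered at $X^j$. The error function is proportional to
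$$\bigotimes_jk_j-\bigotimes_j\bar k_j=\sum_{j=1}^p\bar k_1\otimes\dots\otimes\bar k_{j-1}\otimes(k_j-\bar k_j)\otimes k_{j+1}\otimes\dots\otimes k_p .$$
The summands are orthogonal. By Lemma~\ref{lem:line}, the $j$th has at most a fraction $CTn^{-1/2}$ of its squared norm in $\{|\omega_j|\le T\}$. Hence $\mu_u(\|\omega\|\le T)\le pCTn^{-1/2}$ for $T\ge1$. For \eqref{eq:rbf} we have $(q-1)^2\le Ce^{-c\|\omega\|^2}$. Sum over the shells $T-1\le\|\omega\|<T$ and apply Lemma~\ref{lem:basic}(iii).
\end{proof}

\section{Proof of Theorem \ref{thm:jitter}}

\begin{proof}
We keep the Fock representation. Rescaling replaces $e^{-d}$ by a constant multiple of it, which we call $\delta$. Polynomials are dense, so we can fix a real polynomial $\psi$ with $\Phi(\psi)>\kappa^*-\epsilon$.

For each large integer $B$ we construct $\widetilde X$ for all $d\ge d_0(B)$ and $m\ge A(B)d$. We then show that $R(\widetilde X,t)\to\Phi(\psi)$ as $B\to\infty$, along every admissible choice of $d$, $m$ and $t$. Fixing a sufficiently large $B$ then proves the theorem. Constants $c,C$ are independent of $B,d,m,t$, while $C_B$ may depend on $B$. Throughout, $B$ is large and $d\ge B^4$ is sufficiently large in terms of $B$.

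Write $z=(z',z_p)$ and set
$$s=B\sqrt d,\qquad D=B^4d,\qquad\eta=B^{-1/(4p)},\qquad Q(y)=\prod_{i=1}^d(y-\xi_i).$$
Since $\sum_i\xi_i=0$, \eqref{eq:Q} applies with $n=d$. Translation by $s\mathbf e_1$ in $\HH$ corresponds to the unitary map $(Uh)(z)=h(z-s\mathbf e_1)e^{sz_1-s^2/2}$. Define
\begin{align*}
F_0&=U\big[(1-z_1^2/s^2)^d\psi\big]=\Big(\frac{z_1(2s-z_1)}{s^2}\Big)^dU\psi,\\
F&=F_0+\eta\sum_{j<p}\frac{z_j^D}{\sqrt{D!}}+\eta\,\frac{Q(z_p)}{\sqrt{d!}} .
\end{align*}
We have $\binom dks^{-2k}\le B^{-2k}/k!$ and $\|z_1^{2k}\psi\|\le C4^kk!$. Hence $\|U^{-1}F_0-\psi\|\le CB^{-2}$. The other terms of $F$ have norm at most $C\eta$, so
\begin{equation}\label{eq:conv}
U^{-1}F\longrightarrow\psi\qquad\text{as }B\to\infty.
\end{equation}

\emph{Step 1: the design.} On $\Omega$ we have $|U\psi|\le C$, and so
$$\Big|\frac{\sqrt{d!}}\eta F(z)-Q(z_p)\Big|\le\frac C\eta\Big(\frac{3a}B\Big)^d+pa^D\sqrt{\frac{d!}{D!}}\le B^{-d/2}.$$
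Suppose that $y\in\RR$ is at distance at least $\delta$ from every $\xi_i$, and let $\xi_j$ be the nearest one. Then $|y-\xi_i|\ge a|i-j|/d$, whence
$$|Q(y)|\ge\delta\,(a/d)^{d-1}(j-1)!\,(d-j)!\ge c^d\ge2B^{-d/2}.$$
For each $z'\in[-a,a]^{p-1}$, the polynomial $F(z',\cdot)$ of degree $d$ therefore has exactly one root in each interval $(\xi_i-\delta,\xi_i+\delta)$. Let $\widetilde X$ consist of these zeros of $F$, with $z'$ ranging over the $m^{p-1}$ grid values. For every admissible target,
\begin{equation}\label{eq:Ft}
|F(t)|\ge\eta c^d/(2\sqrt{d!})\ge d^{-d}.
\end{equation}

\emph{Step 2: division with a small remainder.} Let $h$ vanish on $\widetilde X$, with $\|h\|\le1$. Put $\Delta_\sigma=\{z'\in\CC^{p-1}:\max_j|z_j|\le\sigma\}$. For $z'\in\Delta_{8\sqrt D}$, the terms of $F$ other than the last have total modulus at most $e^{C_Bd}(1+|z_p|)^{\deg\psi}$. By \eqref{eq:Q}, there is $b_B\ge2$ such that the last term is at least twice this bound on the circle $|z_p|=\varrho:=b_B\sqrt d$. On that circle, $|F|$ lies between two constant multiples of $\eta\varrho^d/\sqrt{d!}$.

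For $|z_p|<\varrho$, Weierstrass division gives $h=GF+r$, where
$$G(z)=\frac1{2\pi i}\oint_{|w|=\varrho}\frac{h(z',w)}{F(z',w)}\frac{\mathrm dw}{w-z_p},\qquad
r(z)=\frac1{2\pi i}\oint_{|w|=\varrho}\frac{h(z',w)}{F(z',w)}\,\frac{F(z',w)-F(z)}{w-z_p}\dd w .$$
Both functions are holomorphic, and $r$ is a polynomial of degree less than $d$ in $z_p$. The maximum principle for $F$ and the bound $|h(z)|\le e^{\|z\|^2/2}$ give $|r|\le e^{C_Bd}$ for $z'\in\Delta_{8\sqrt D}$ and $|z_p|\le\sqrt d$. When $z'$ is a grid value, $r(z',\cdot)$ has $d$ roots and so vanishes identically.

Let $I_j$ denote polynomial interpolation in $z_j$ at the $m$ grid points, and let $\Pi$ be their node polynomial. Since $I_1\cdots I_{p-1}r=0$, the function $r$ is a signed sum of the nonempty products of the operators $1-I_j$, applied to $r$. By Hermite's formula, $1-I_j$ is a Cauchy integral over $|w|=8\sqrt D$ with kernel $\Pi(z_j)/(\Pi(w)(w-z_j))$. Consequently,
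$$|r(z)|\le e^{C_Bd}\Big(\frac{\sigma+a}{7\sqrt D}\Big)^m\qquad\text{for }z'\in\Delta_\sigma,\ \sigma\le\sqrt D,\ |z_p|\le\sqrt d .$$
Choose an integer $A(B)\ge4$ such that $e^{C_Bd}(2/7)^m\le e^{-d}$ for $m\ge A(B)d$. Taking $\sigma=\sqrt D$ and then $\sigma=a$, we obtain
\begin{equation}\label{eq:rem}
|r|\le e^{-d}\ \text{ on }\Delta_{\sqrt D}\times\{|z_p|\le\sqrt d\},\qquad|r|\le d^{-2d}\ \text{ on }\Omega .
\end{equation}

\emph{Step 3: the quotient is nearly constant.} Put $n_j=D$ for $j<p$, $n_p=d$, and $\theta_j^2=n_j^{n_j}/n_j!$. Let $\mathbb T_j$ be the torus on which $|z_j|=\sqrt{n_j}$ and the other coordinates have modulus one.

Of the $p$ terms of $F-F_0$, the one in $z_j$ has modulus at least $c\eta\theta_j$ on $\mathbb T_j$. The others tend to zero there as $d\to\infty$. So does $F_0$ when $j>1$, because then $|z_1|=1$. On $\mathbb T_1$,
$$|F_0|\le C(3B^2)^de^{B^3d}D^{\deg\psi},$$
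which is negligible compared with $\eta\theta_1\ge c\eta D^{-1/4}e^{B^4d/2}$. Thus $|F|\ge c\eta\theta_j$ on every $\mathbb T_j$.

The mean of $|h|^2$ on $\mathbb T_j$ is $\sum_\beta|h_\beta|^2n_j^{\beta_j}\le\theta_j^2$, since $n^k/k!\le n^n/n!$. By \eqref{eq:rem}, the mean of $|G|^2=|h-r|^2/|F|^2$ is at most $C\eta^{-2}$. The Taylor coefficients of $G$ therefore satisfy
$$|G_\beta|\le C\eta^{-1}n_j^{-\beta_j/2},\qquad j=1,\dots,p .$$
Define $\vartheta$ by $d^{\vartheta/2}=\eta^{-2}$. Since $d\ge B^4$, we have $\vartheta\le1/(4p)$ and $D\le d^2$. Take the geometric mean of the $p$ bounds, with weight $\vartheta$ for each $j\ge2$ and weight $1-(p-1)\vartheta$ for $j=1$. Using $D^{(p-1)\vartheta/2}\le B^{(p-1)/p}$ and $\sqrt D=Bs$, we get
$$|G_\beta|\le C\eta^{-1}(\eta^4/s)^{\beta_1}\,\eta^{2(\beta_2+\dots+\beta_p)}.$$
Summing over $\beta\ne0$ shows that, for each fixed $T$ and all large $B$,
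\begin{equation}\label{eq:flat}
|G(z)-G(0)|\le C_T\,\eta\qquad\text{when }|z_1|\le2s,\ \max_{j\ge2}|z_j|\le T .
\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq:Ft}, \eqref{eq:rem} and \eqref{eq:flat}, the number $\gamma=h(t)/F(t)$ equals $G(0)+o(1)$ as $B\to\infty$. For fixed $x\in\RR^p$ and $z=x+s\mathbf e_1$, the same estimates give
$$e^{-\|z\|^2/2}\,|h(z)-\gamma F(z)|\le|G(z)-\gamma|\,\|F\|+e^{-d}\longrightarrow0 .$$
This is condition \eqref{eq:rank} for the design $\widetilde X-s\mathbf e_1$, the target $t-s\mathbf e_1$ and the function $U^{-1}F$. By \eqref{eq:conv}, Lemma~\ref{lem:rank} and stationarity, $R(\widetilde X,t)\to\Phi(\psi)>\kappa^*-\epsilon$.
\end{proof}

\end{document}
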